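# How Far Can a Prompt Push? Sharp Lipschitz Bounds for Cross-Attention under Diffusion Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Ma, Guo and Zhang support their prompt-agnostic audit of diffusion models with a theorem: cross-attention is Lipschitz in the prompt embedding, with constant $C_1R+C_2$ on embeddings of norm at most $R$. To our knowledge, all later bounds also grow at least linearly in $R$. We show that noise in the image features changes this law. For features with signal norm at most $b$ and Gaussian noise of level $\sigma$, at most $n$ tokens, and identity weights in dimension $d$, the optimal Lipschitz constant in $r$-th mean, $1\le r\le2$, is, up to universal factors,
$$1+(b+\sigma)R\,\min\Big\{1,\frac{\sqrt M}{\sigma R}\Big\}^{1/r},\qquad M=\min\Big\{1+\frac b\sigma,\ 1+\log n,\ \sqrt d\Big\}.$$
Thus $R$ becomes $\sqrt R$ in mean square, and in mean absolute error the boundedness assumption can be removed. We extend the upper bound to arbitrary weights, with a lower bound that determines the exponent of $R$ for every head of rank at least two. The square-root law also holds for a fixed, sufficiently large noisy image, simultaneously for all prompts. Finally, we prove that the other tokens lose their influence as attention concentrates on the first token.

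## 1 Introduction

Text-to-image diffusion models read their prompt through cross-attention. An auditor who does not know a model's trigger words therefore needs to know how much this layer can react to a wrong prompt. Yuan et al. [1, Theorem 1] bound this reaction, for fixed image features, by a Lipschitz constant $C_1R+C_2$. They then remark that the gradient diminishes as denoising proceeds.

This leaves three questions. The first concerns **growth**: is a linear dependence on $R$ necessary? The second concerns **boundedness**: can the assumption on the embedding be dropped? The third concerns **time**: how does the noise level enter? General bounds for attention [2–6] do not settle these questions, because they are driven by queries that sit at a tie between distant tokens.

Our starting point is that *a noisy query is rarely at such a tie*. We express the ties of one token as the Gaussian surface area of a random polyhedron. This area has a bound that does not depend on the length of the embeddings. Our contributions are as follows.

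- **A Sharp Noise-Aware Constant.** Theorem 1 bounds the Lipschitz constant of every head at every noise level. At zero noise it recovers the linear bound of [1]. For identity weights it is optimal in $R,b,\sigma,n,d$ simultaneously.
- **Removal of the Boundedness Assumption.** Corollary 1 gives the exponent of $R$ for every head of rank at least two, and identifies exactly when no bound on the embedding is needed.
- **A Guarantee for Fixed Features.** Theorem 2 treats the constant studied in [1], where the prompts may be chosen after seeing the features.
- **A Proof of Decay.** Boundedness alone does not imply decay during denoising (Remark 2). Theorem 3 derives decay from concentration of attention on the [BOS] token, the phenomenon measured in [1].

## 2 Background

### 2.1 Diffusion Models and Cross-Attention

At time $t$, a diffusion model sees $z_t=\sqrt{\bar\alpha_t}\,z_0+\sqrt{1-\bar\alpha_t}\,g$, where $g$ is standard Gaussian. A prompt is a list $P=(p_j)$ of tokens in $\mathbb R^D$. For a head of dimension $d$, put $A=W_QW_K^\top/\sqrt d$ and $V=W_V^\top$, so that $\operatorname{rank}A\le d$. The output at a pixel with feature vector $x$ is
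$$Y(x,P)=\sum_j s_jVp_j,\qquad s_j=\frac{e^{\langle x,Ap_j\rangle}}{\sum_l e^{\langle x,Ap_l\rangle}}.$$
We assume $d\ge2$ and $A,V\ne0$. The *identity head* has $A=V=I_d$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|P\|_r=(\sum_j|p_j|^r)^{1/r}$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 2.2 Gaussian Surface Area

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Ball [10] proved that every closed convex set $\mathcal C\subset\mathbb R^d$ satisfies
$$\int_{\partial\mathcal C}\varphi\le4d^{1/4},\tag{1}$$
where the integral is with respect to surface measure. Apart from (1), we use only textbook facts, including Gaussian concentration and the sizes of Euclidean nets [14].

## 3 A Noise-Aware Analysis of Cross-Attention

### 3.1 Perturbation Model

The feature vector is $x=\mu+\sigma g$ with $|\mu|\le b$, where $b,\sigma\ge0$ and $b+\sigma>0$. The case $\sigma=0$ is that of deterministic features. Fix $n\ge2$ and $1\le r\le2$.

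**Assumption 1.** Prompts have at most $n$ tokens, each of norm at most $R$.

This is the assumption of [1] in the tokenwise form that layer normalization provides, with $R$ in place of $p^*$. Let $L_r$ be the least constant such that
$$\big(\mathbb E|Y(x,P)-Y(x,P')|^r\big)^{1/r}\le L_r\|P-P'\|_r$$
for all $|\mu|\le b$ and all prompts $P,P'$ of equal length satisfying Assumption 1. By conditioning, the same constant works when $\mu$ is random and independent of $g$. It also works for the average over any number of pixels.

### 3.2 Motivation and Key Question

Two tokens that differ by $u$ compete for a pixel only when $|\langle x,Au\rangle|$ is at most of order one. Under noise, this has probability $O(1/(\sigma|Au|))$. A union bound over the competitors of a token would cost a factor $n$. The key question is: **how large is the true cost?** We show that it is of order $\sqrt M$, where
$$M=\min\{1+b/\sigma,\ 1+\log n,\ \sqrt d\}$$
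and $b/0=\infty$. Accordingly, define
$$\beta=(b+\sigma)\|A\|,\qquad \Omega_r=\sup_{|u|\le2R}\frac{|Vu|}{\big(1+\sigma|Au|/\sqrt M\big)^{1/r}}.$$
The quantity $\Omega_r\le2R\|V\|$ replaces the radius in the bound of [1]. Let $\chi\in[0,1]$ be the ratio of the second singular value of $A$ to the first.

### 3.3 Theoretical Insight

We begin with the standard gradient formula (compare [1, 2]).

**Lemma 1.** *The derivative of $Y(x,\cdot)$ at $P$ in direction $\Delta=(\Delta_j)$ is*
$$DY[\Delta]=\sum_js_jV\Delta_j+\sum_{j,l}s_js_l\langle x,A\Delta_j\rangle V(p_j-p_l).\tag{2}$$
*Moreover, $L_r$ is the supremum of $(\mathbb E|DY[\Delta]|^r)^{1/r}$ over admissible $\mu,P$ and $\|\Delta\|_r=1$.*

The next lemma is the main estimate. It places no bound on the keys.

**Lemma 2.** *Let $g\sim N(0,I_d)$ and $|\theta|\le a$. Given at most $n$ keys $k_l\in\mathbb R^d$, let $(s_l)$ be the softmax of $(\langle\theta+g,k_l\rangle)$, and put $T_j=\sum_ls_js_l|k_l-k_j|$. With $M=\min\{1+a,1+\log n,\sqrt d\}$, every index $j$ and unit vector $w$ satisfy*
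$$\mathbb E\,T_j\le4\sqrt M,\qquad \mathbb E\big[e^{3\langle g,w\rangle^2/8}\,T_j\big]\le8\sqrt M.$$

The third lemma shows that the factor $\sqrt M$ is attained.

**Lemma 3.** *For the identity head, if $\Gamma:=\min\{\sigma R,\sqrt M\}\ge64$, then $L_r\ge c\,(b+\sigma)R\,(\Gamma/(\sigma R))^{1/r}$.*

The three proofs are in Appendices A–C.

**Theorem 1.** *Let $1\le r\le2$.*

*(a) Every head satisfies $L_r\le\|V\|+9^{1/r}\beta\,\Omega_r$.*

*(b) Every head satisfies $L_r\ge c\,\big(\|V\|+\chi M^{-1/(2r)}\beta\,\Omega_r\big)$.*

*(c) For the identity head, (a) is sharp for all values of the parameters:*
$$L_r\asymp1+(b+\sigma)R\,\min\Big\{1,\frac{\sqrt M}{\sigma R}\Big\}^{1/r}.$$

*Proof.* (a) The first sum in (2) has norm at most $\|V\|\|\Delta\|_r$. Call the second sum $J[\Delta]$. The numbers $s_js_l$ add up to one, so Jensen's inequality gives
$$|J[\Delta]|^r\le\sum_j|\langle x,A\Delta_j\rangle|^r\sum_ls_js_l|V(p_j-p_l)|^r.\tag{3}$$
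Fix $j$ and a unit vector $v$ with $Av\ne0$. Put $w=Av/|Av|$ and $\gamma=\langle g,w\rangle$. Since $y\le e^{y/e}\le e^{3y/8}$ for $y\ge0$,
$$|\langle x,Av\rangle|^r\le\beta^r\max(1,|\gamma|)^r\le\beta^re^{3\gamma^2/8}.\tag{4}$$

If $\sigma>0$, apply Lemma 2 with $k_l=\sigma Ap_l$, $\theta=\mu/\sigma$ and $a=b/\sigma$. To do so, project $\theta$ and $g$ onto the range of $A$, and add unused coordinates if its dimension is less than $d$. If $\sigma=0$, put $T_j=0$. The definition of $\Omega_r$ gives
$$\sum_ls_js_l|V(p_j-p_l)|^r\le\Omega_r^r\big(s_j(1-s_j)+T_j/\sqrt M\big).$$
Since $s_j(1-s_j)\le1/4$ and $\mathbb Ee^{3\gamma^2/8}=2$, we obtain
$$\mathbb E\Big[e^{3\gamma^2/8}\sum_ls_js_l|V(p_j-p_l)|^r\Big]\le9\,\Omega_r^r.\tag{5}$$
By (3)–(5), $\mathbb E|J[\Delta]|^r\le9\beta^r\Omega_r^r\|\Delta\|_r^r$. Lemma 1 now gives (a).

(b) One-token prompts give $L_r\ge\|V\|$, so we may assume $\chi>0$. Let $|u|\le2R$. In the span of the top two right singular vectors of $A$, choose a unit vector $v$ with $Av\perp Au$. Then $|Av|\ge\chi\|A\|$. Take
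$$\mu=b\,Av/|Av|,\qquad P=(u/2,-u/2),\qquad \Delta=(v,0).$$
Then $J[\Delta]=s_1s_2\langle x,Av\rangle Vu$.

The logit gap $\langle x,Au\rangle$ has law $N(0,\sigma^2|Au|^2)$ and is independent of $\langle x,Av\rangle$. It lies in $[-1,1]$ with probability at least $1/(2+2\sigma|Au|)$, and in that case $s_1s_2\ge1/6$. Also,
$$\mathbb E|\langle x,Av\rangle|\ge|Av|\max\big(b,\sigma\sqrt{2/\pi}\big)\ge\chi\beta/3.$$
Therefore
$$2L_r\ge L_r+\|V\|\ge\frac{\chi\beta\,|Vu|}{36\,(1+\sigma|Au|)^{1/r}}.\tag{6}$$
Now use $1+\sigma|Au|\le\sqrt M\,(1+\sigma|Au|/\sqrt M)$ and take the supremum over $u$.

(c) Here $\beta=b+\sigma$, $\chi=1$ and $\Omega_r=2R(1+2\sigma R/\sqrt M)^{-1/r}$. The upper bound follows from (a). For the lower bound, recall that $L_r\ge1$. If $\Gamma\ge64$, apply Lemma 3. If $\Gamma<64$, then $1+2\sigma R\le129(1+2\sigma R/\sqrt M)$, and (6) with $|u|=2R$ suffices. ∎

**Corollary 1.** *Suppose $\operatorname{rank}A\ge2$, and let $R\to\infty$ with everything else fixed. Then*
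$$L_r=\begin{cases}\Theta(R^{1-1/r})&\text{if }\sigma>0\text{ and }\ker A\subset\ker V,\\ \Theta(R)&\text{otherwise.}\end{cases}$$
*Hence the norm bound in Assumption 1 can be dropped exactly when $r=1$, $\sigma>0$ and $\ker A\subset\ker V$. In that case, with $\kappa=\sup_{Au\ne0}|Vu|/|Au|$, every $R$ satisfies*
$$L_1\le\|V\|+9\kappa\|A\|(1+b/\sigma)\sqrt M.$$

*Proof.* By Theorem 1, it is enough to find the order of $\Omega_r$. In the first case, $|Vu|\le\kappa|Au|$ gives
$$\Omega_r\le\kappa\,(2R\|A\|)^{1-1/r}(\sqrt M/\sigma)^{1/r}.$$
Scaling a fixed $u$ with $Vu\ne0$ attains this order. In the second case, some $u$ has $Vu\ne0$ and $\sigma Au=0$, so $\Omega_r=\Theta(R)$. ∎

**Remark 1.** The proof of (a) uses only the token differences that occur. For a given pair $P,P'$, the supremum defining $\Omega_r$ may be restricted to differences of two tokens within a prompt on the segment from $P$ to $P'$. Thus the improved growth holds for any head, provided $|Vu|\le\kappa|Au|$ for these differences.

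### 3.4 Fixed Image Features

Let $X$ be the matrix with rows $x_1^\top,\dots,x_m^\top$. Let $\operatorname{Lip}(X)$ be the Lipschitz constant of $P\mapsto(Y(x_i,P))_{i\le m}$ under Assumption 1, with Frobenius norms on both sides. This is the setting of [1], and the prompts may now depend on $X$.

**Theorem 2.** *(a) Every $X$ satisfies*
$$\operatorname{Lip}(X)\le\|V\|\big(\sqrt m+R\,\|XA\|/\sqrt2\big),$$
*and neither coefficient can be lowered.*

*(b) Let $x_i=\mu_i+\sigma g_i$, with $|\mu_i|\le b$ and independent standard Gaussian vectors $g_i$. For $0<\delta<1$, put $K=nD\log\big(mD(2+\beta R)/\delta\big)$. With probability at least $1-\delta$,*
$$\frac{\operatorname{Lip}(X)}{\sqrt m}\le\|V\|+C\beta\Big(\Omega_2+R\|V\|\sqrt{K/m}\Big).$$

*(c) For a suitable common mean $\mu_i=\mu$, almost surely $\liminf_{m\to\infty}\operatorname{Lip}(X)/\sqrt m\ge L_2/2$.*

For the identity head and large $m$, the worst-case order of $\operatorname{Lip}(X)/\sqrt m$ is therefore the one in Theorem 1(c) with $r=2$.

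*Proof.* (a) Fix a pixel and a unit output vector $o$. Put $\omega_j=\langle o,Vp_j\rangle$ and $q_j=s_j(\omega_j-\sum_ls_l\omega_l)$. Then $\sum_jq_j=0$. The sum $\sum_j|q_j|$ is at most the standard deviation of $\omega$ under $s$, and hence at most $R\|V\|$. So the positive and negative parts of $q$ each have mass at most $R\|V\|/2$, which gives $\sum_jq_j^2\le R^2\|V\|^2/2$.

Since $\langle o,J[\Delta]\rangle=\sum_jq_j\langle x_i,A\Delta_j\rangle$, Cauchy–Schwarz gives
$$|J[\Delta]|^2\le\tfrac12R^2\|V\|^2\sum_j\langle x_i,A\Delta_j\rangle^2.$$
Sum over $i$, add the first term of (2) by the triangle inequality, and integrate along segments.

One-token prompts attain $\sqrt m\|V\|$ for every $R$. For the other coefficient, take the identity head, orthonormal vectors $v,w$, and
$$x_i=bv,\qquad P=(Rw,-Rw),\qquad\Delta=(v,-v)/\sqrt2.\tag{7}$$
Every pixel then has $DY[\Delta]=bRw/\sqrt2$, while $\|XA\|=b\sqrt m$. Let $R\to\infty$.

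Part (b) is proved in Appendix D. For (c), choose $\mu,P,P'$ whose ratio in the definition of $L_2$ exceeds $L_2/2$, and apply the strong law of large numbers. ∎

### 3.5 Decay of Prompt Influence

**Remark 2.** Assumption 1 does not imply that the gradient diminishes during denoising. Take the head and prompt of (7), with $x=\sqrt{\bar\alpha_t}\,v+\sqrt{1-\bar\alpha_t}\,g$. At $\bar\alpha_t=0$, Theorem 1(a) bounds the root-mean-square derivative in every unit direction by $1+3\sqrt{2R}$. At $\bar\alpha_t=1$, the derivative in the direction of (7) has norm $R/\sqrt2$, which is much larger for large $R$.

A decay statement therefore needs a further hypothesis. The experiments of [1] suggest one, since they find that attention concentrates on [BOS] late in generation. We index this token by $1$. A causal text encoder gives it the same embedding in every prompt, so we keep it fixed.

**Theorem 3.** *Let $\sigma>0$. Let $P$ have between $2$ and $n$ tokens, of arbitrary norms, with $|V(p_j-p_l)|\le\kappa|A(p_j-p_l)|$ for all $j,l$. Put $\varepsilon=1-\mathbb Es_1$. Whenever $\Delta_1=0$,*
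$$\mathbb E|DY[\Delta]|\le\varepsilon\Big(\|V\|+C\kappa\|A\|\big(1+\tfrac b\sigma\big)\sqrt{1+\log n}\,\log\tfrac e\varepsilon\Big)\|\Delta\|_1.$$

The proof is in Appendix E. A finite $\kappa$ exists whenever the keys $Ap_j$ are distinct, and it does not change when the prompt is rescaled. The influence of all other tokens thus vanishes as soon as $(1+b/\sigma)\,\varepsilon\log(e/\varepsilon)\to0$.

## 4 Related Work

### 4.1 Lipschitz bounds for attention

Kim, Papamakarios and Mnih [2] showed that dot-product self-attention is not globally Lipschitz. Castin, Ablin and Peyré [3] studied its constant on a ball and its dependence on sequence length. Yudin et al. [4] and Emadi [5] gave bounds that depend on the attention distribution. The bound on $\sum_j|q_j|$ in Theorem 2(a) is an instance of the $\ell_\infty\to\ell_1$ softmax estimate in [5].

For cross-attention, Brown et al. [6] and Chen et al. [7] proved Lipschitz bounds on bounded inputs. Baptista et al. [8] proved Wasserstein stability on compact sets. Both [8] and Bohbot et al. [9] also treat unbounded random tokens, where they bound the error caused by sampling the context. We know of no earlier bound for arbitrary prompt perturbations that is sublinear in $R$ or that identifies the role of the noise level.

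### 4.2 Gaussian geometry and smoothed analysis

Our perturbation model is a smoothed analysis in the sense of Spielman and Teng [15]. The prism argument in Appendix B is Nazarov's [11]. His bound for intersections of halfspaces, and a constant bound for cones with apex at the origin, appear in Klivans, O'Donnell and Servedio [12]. Appendix C adapts Nazarov's random polytope; see also Nadimpalli and Pascale [13]. The representation of softmax as a maximum with Gumbel perturbations is classical [16].

Our additions are the passage from prompt gradients to surface area, the term $\sqrt{1+b/\sigma}$, and a matching construction at finite temperature that uses no bias terms.

## 5 Limitations and Discussions

### 5.1 Scope of the Noise Model

The Gaussian model is exact when the features are linear in $z_t$, since the linear map can be absorbed into $A$. For the inner layers of a trained network it is an idealization. Only Theorem 2(a) and the case $\sigma=0$ are free of it. Our bounds add over heads, but we do not analyze a whole denoiser, and we report no experiments.

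### 5.2 Scope of the Sharpness Claims

For a general head, Theorem 1(a) and (b) differ by a factor of order at most $\chi^{-1}M^{1/(2r)}$. We have not optimized the universal constants. When $D>d$, a typical head has $\ker A\not\subset\ker V$. Corollary 1 then shows that linear growth on the full ball is unavoidable, and the gains come from Remark 1 and Theorem 3. Theorem 2(b) reaches the rate of Theorem 1 once $m\ge K(R\|V\|/\Omega_2)^2$. We do not claim that this threshold is optimal.

## 6 Conclusion

Linear growth in the embedding radius is the zero-noise case of a more general law for cross-attention. When keys determine values, noise lowers the growth to exactly $R^{1-1/r}$, and at $r=1$ no boundedness assumption is needed. Decay of prompt influence requires a further hypothesis, and concentration of attention on [BOS] supplies one.

## References

[1] X. Yuan, X. Ma, L. Guo, L. Zhang. What lurks within? Concept auditing for shared diffusion models at scale. CCS 2025. arXiv:2504.14815.

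[2] H. Kim, G. Papamakarios, A. Mnih. The Lipschitz constant of self-attention. ICML 2021.

[3] V. Castin, P. Ablin, G. Peyré. How smooth is attention? ICML 2024.

[4] N. Yudin, S. Kudriashov, A. Gaponov, M. Rakhuba. Pay attention to attention distribution: a new local Lipschitz bound for transformers. arXiv:2507.07814.

[5] S. M. Emadi. Exact attention sensitivity and the geometry of transformer stability. arXiv:2602.18849.

[6] B. C. Brown, M. Munoz, R. Bridges, D. Grimsman, S. Warnick. A nonlinear singular value theory for neural networks. arXiv:2605.06938.

[7] T. Chen, W. Jiang, H. Chen, Z. Zheng, C. Huang. Semantic-level backdoor attack against text-to-image diffusion models. arXiv:2602.04898.

[8] R. Baptista, E. Calvello, B. Chen, A. Stuart, U. Vaes. Measure neural mappings. arXiv:2610.17384.

[9] L. Bohbot, C. Letrouit, G. Peyré, F.-X. Vialard. Token sample complexity of attention. arXiv:2512.10656.

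[10] K. Ball. The reverse isoperimetric problem for Gaussian measure. Discrete Comput. Geom. 10 (1993), 411–420.

[11] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Lecture Notes in Math. 1807 (2003), 169–187.

[12] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.

[13] S. Nadimpalli, C. Pascale. On the maximal Gaussian perimeter of convex sets, revisited. arXiv:2508.20079.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM 51 (2004), 385–463.

[16] D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.

## A Proof of Lemma 1

The logit $z_j=\langle x,Ap_j\rangle$ has derivative $\dot z_j=\langle x,A\Delta_j\rangle$, and $\dot s_j=s_j(\dot z_j-\sum_ls_l\dot z_l)$. Hence
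$$\sum_j\dot s_jVp_j=\sum_js_j\dot z_j\,V\Big(p_j-\sum_ls_lp_l\Big),$$
which gives (2).

The admissible prompts of a given length form a convex set. Integrating along a segment and applying Minkowski's inequality shows that $L_r$ is at most the stated supremum. Conversely, Fatou's lemma applied to difference quotients bounds the derivative by $L_r$ at interior prompts. Since (2) is continuous in $P$, a second application extends this to the boundary. ∎

## B Proof of Lemma 2

Put $u_l=k_l-k_j$, $z_l(y)=\langle\theta+y,u_l\rangle$ and $Z=\sum_le^{z_l}$. Then $s_l=e^{z_l}/Z$ and $s_j=1/Z$.

**Step 1: Ties as surface area.** Let $\xi_l$ be independent Gumbel variables, with distribution function $\exp(-e^{-t})$ and density $\psi$. Define the random polyhedron
$$\mathcal C=\{y:\ z_l(y)\le\xi_j-\xi_l\text{ for all }l\}.$$
For $u_l\ne0$, let $F_l$ be the part of $\mathcal C$ where constraint $l$ is an equality. Sums over faces range over these $l$. Put
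$$\nu_l=u_l/|u_l|,\qquad\mathcal A_l=\int_{F_l}\varphi,\qquad S=\sum_l\mathcal A_l.$$
Let $h_l$ be the constant value of $\langle y,\nu_l\rangle$ on the hyperplane of constraint $l$. These hyperplanes are almost surely distinct, so $S=\int_{\partial\mathcal C}\varphi$.

For every measurable $\Phi\ge0$, we claim that
$$\mathbb E_\xi\int_{F_l}\Phi\varphi=|u_l|\,\mathbb E[s_js_l\Phi(g)].\tag{8}$$
As $\xi_l$ varies, the hyperplane of constraint $l$ sweeps through $\mathbb R^d$ at speed $1/|u_l|$. By Fubini's theorem, the left side equals $|u_l|\int\Phi\varphi\,q\,dy$, where
$$q(y)=\mathbb E\Big[\psi(\xi_j-z_l)\prod_{i\ne j,l}\mathbf 1\{\xi_i\le\xi_j-z_i\}\Big].$$
The variable $e^{-\xi_j}$ is standard exponential. Conditioning on it gives $q=e^{z_l}\int_0^\infty te^{-tZ}dt=s_js_l$. This proves (8), and in particular $\mathbb ET_j=\mathbb ES$.

**Step 2: The bounds in $d$ and $n$.** By (1), $S\le4d^{1/4}$.

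Consider the prisms $\{y+t\nu_l:\ y\in F_l,\ t>0\}$. The point of $\mathcal C$ nearest to $y+t\nu_l$ is $y$. A point of a prism therefore determines $y$ and $\nu_l$, and hence the hyperplane, so the prisms are disjoint. Prism $l$ has Gaussian measure
$$\mathcal A_l\int_0^\infty e^{-th_l-t^2/2}\,dt\ge\frac{\mathcal A_l}{1+h_l^+},$$
by the standard lower bound for the Mills ratio. Hence
$$\sum_l\frac{\mathcal A_l}{1+h_l^+}\le1.\tag{9}$$
The faces with $h_l\le\sqrt{2\log n}$ thus have total area at most $1+\sqrt{2\log n}$. Each other face has area at most $e^{-h_l^2/2}\le1/n$. Therefore
$$S\le2+\sqrt{2\log n}\le4\sqrt{1+\log n}.\tag{10}$$
This holds for any intersection of at most $n$ halfspaces with distinct boundaries.

**Step 3: The bound in $a$.** By Cauchy–Schwarz and (9),
$$S^2\le S+\sum_l\mathcal A_lh_l^+.$$
On $F_l$ we have $h_l^+\le z_l^+/|u_l|+\langle-\theta,\nu_l\rangle^+$. We bound the two contributions separately.

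Since $z_l^+\le\log Z=\log(1/s_j)$, identity (8) gives
$$\mathbb E_\xi\sum_l\int_{F_l}\frac{z_l^+}{|u_l|}\,\varphi=\mathbb E\sum_ls_js_lz_l^+\le\mathbb E\,s_j\log(1/s_j)\le1.$$

For the second contribution, assume $\theta\ne0$ and put $v=-\theta/|\theta|$. A point on a face with $\langle v,\nu_l\rangle>0$ is the last point of $\mathcal C$ on its line in direction $v$. So the union of these faces projects injectively onto $v^\perp$. The projection has Jacobian $\langle v,\nu_l\rangle$ on $F_l$, and $\varphi$ is at most the $(d-1)$-dimensional Gaussian density at the projected point. Hence $\sum_l\mathcal A_l\langle-\theta,\nu_l\rangle^+\le|\theta|\le a$.

It follows that $(\mathbb ES)^2\le\mathbb ES+1+a$, and so $\mathbb ES\le2\sqrt{1+a}$. Together with Step 2, this gives $\mathbb ET_j\le4\sqrt M$.

**Step 4: The weight.** Put $G=I+ww^\top$. Then
$$e^{3\langle y,w\rangle^2/8}\varphi(y)=\varphi(G^{-1}y),\qquad\det G=2.\tag{11}$$
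The weighted expectation is therefore twice the expectation of $T_j$ with $g$ replaced by $Gg$. Now $\langle\theta+Gg,k_l\rangle=\langle G^{-1}\theta+g,Gk_l\rangle$, while $|G^{-1}\theta|\le a$ and $|u_l|\le|Gu_l|$. The unweighted bound for the keys $Gk_l$ gives $8\sqrt M$. ∎

## C Proof of Lemma 3

Put $h=\Gamma/16$, $a=b/\sigma$, $\lambda=\sigma R/2$ and $d'=d-1$. Since $M\ge256h^2$ and $\sigma R\ge16h$,
$$h\ge4,\qquad h^2\le\min\{a,\ \log n,\ \sqrt{d'}\},\qquad\lambda\ge8h.$$

**Step 1: A density estimate.** Let $f$ be the density of $\sqrt{d'}$ times one coordinate of a uniform unit vector in $\mathbb R^{d'}$. It is proportional to $(1-z^2/d')_+^{(d'-3)/2}$, is log-concave, and has variance one. Chebyshev's inequality on $[-2,2]$ gives $f(0)\ge3/16$.

Put $\ell(z)=-(\log f)'(z)=(d'-3)z/(d'-z^2)$. Since $4h^2\le d'/4$, we have $\ell(z)\le4z/3$ on $[0,2h]$. We also have $\ell(z)\ge z$ on $[2,2h]$. Consequently,
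$$f(h)\ge\tfrac3{16}e^{-2h^2/3},\qquad h/2\le\ell\le3h\ \text{ on }[h/2,2h].\tag{12}$$

**Step 2: The prompt.** Let $\eta=e^{-15}/12$ and $N=\lceil\eta h/f(h)\rceil$. By (12),
$$N+1\le2+he^{2h^2/3}\le e^{h^2}\le n.$$
Fix a unit vector $v$, and draw $w_1,\dots,w_N$ independently and uniformly from the unit sphere of $v^\perp$. Set
$$\mu=bv,\qquad p_0=0,\qquad p_l=\frac R2\Big(w_l-\frac ha\,v\Big)\quad(1\le l\le N).$$
This prompt satisfies Assumption 1. Write $g=\gamma v+y$ with $y\perp v$, and put $\rho=|y|/\sqrt{d'}$. Token $0$ has logit zero, and token $l\ge1$ has logit
$$z_l=\lambda\rho\,(U_l-\tau),\qquad U_l=\frac{\langle y,w_l\rangle}\rho,\qquad\tau=\frac{h(1+\gamma/a)}\rho.$$
Given $g$, the variables $U_l$ are independent with density $f$.

**Step 3: The probability of a tie.** The event
$$0\le\gamma\le1,\qquad|\rho^2-1|\le2/\sqrt{d'}$$
has probability at least $\frac13\cdot\frac12$, by independence and Chebyshev's inequality. Condition on any $g$ in this event. Then $|\rho-1|\le2/h^2\le1/8$, so $|\tau-h|\le4/h$ and $7h\le\lambda\rho\le2\lambda$.

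The interval $[\tau,\tau+1/(\lambda\rho)]$ lies within distance $5/h$ of $h$. By (12), $f/f(h)\in[e^{-15},e^{15}]$ on this interval. Hence
$$\Pr(0\le z_l\le1\mid g)\ge e^{-15}f(h)/(2\lambda).$$
Log-concavity gives $f(z)\le f(\tau)e^{-\ell(\tau)(z-\tau)}$ for all $z$. Therefore
$$\mathbb E[\min(1,e^{z_l})\mid g]\le f(\tau)\Big(\frac1{\ell(\tau)}+\frac1{\lambda\rho-\ell(\tau)}\Big)\le\frac{3e^{15}f(h)}h.$$
The sum of $N-1$ such expectations is at most $1/4$. By Markov's inequality, $\sum_{i\ne0,l}\min(1,e^{z_i})\le1/2$ with conditional probability at least $1/2$. When this happens, no term of the sum is truncated. So each event
$$\mathcal E_l=\Big\{0\le z_l\le1,\ \sum_{i\ne0,l}e^{z_i}\le\tfrac12\Big\}$$
has conditional probability at least $e^{-15}f(h)/(4\lambda)$. These $N$ events are disjoint. Their union has conditional probability at least $\eta e^{-15}h/(4\lambda)=c\,\Gamma/(\sigma R)$.

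**Step 4: The derivative at a tie.** Perturb only token $0$, with $\Delta_0=v$. By (2), the component of $DY[\Delta]$ in $v^\perp$ is
$$-\frac R2\,(b+\sigma\gamma)\,s_0^2\sum_{i\ge1}e^{z_i}w_i.$$
On $\mathcal E_l$, we have $s_0\ge1/5$, and the sum has norm at least $1/2$. Since $\gamma\ge0$, this gives $|DY[\Delta]|\ge bR/100$. Averaging over $g$ and the $w_l$,
$$\mathbb E|DY[\Delta]|^r\ge c\,(bR)^r\,\Gamma/(\sigma R).$$
Some fixed choice of the $w_l$ attains at least this average. Finally, $b\ge(b+\sigma)/2$ because $a\ge1$. Lemma 1 completes the proof. ∎

## D Proof of Theorem 2(b)

For a unit vector $v$, define
$$F_{P,v}(x)=\langle x,Av\rangle^2\sum_ls_1s_l|V(p_1-p_l)|^2.$$
By (2), (3) and relabeling of tokens,
$$\operatorname{Lip}(X)\le\sqrt m\,\|V\|+\Big(\sup_{P,v}\sum_iF_{P,v}(x_i)\Big)^{1/2}.\tag{13}$$

**One pair $(P,v)$.** We may assume $Av\neq0$. Put $B=\beta R\|V\|$ and $\zeta=1/(8B^2)$. With $\gamma$ as in (4), the bound $s_1(1-s_1)\le1/4$ gives $F\le B^2(1+\gamma^2)$. Moreover,
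$$\max(1,\gamma^2)\,e^{(1+\gamma^2)/8}\le2e^{3\gamma^2/8}.$$
Thus (5) yields $\mathbb E[Fe^{\zeta F}]\le18\beta^2\Omega_2^2$. Since $e^y\le1+ye^y$, we get $\mathbb Ee^{\zeta F}\le\exp(18\zeta\beta^2\Omega_2^2)$. By independence and Markov's inequality,
$$\Pr\Big(\sum_iF_{P,v}(x_i)>18m\beta^2\Omega_2^2+8B^2t\Big)\le e^{-t}.\tag{14}$$

**All pairs.** Put $H=\sqrt D+\sqrt{2\log(2m/\delta)}$. Since $\operatorname{rank}A\le D$, Gaussian concentration gives $\max_i|A^\top x_i|\le\beta H$ with probability at least $1-\delta/2$. We work on this event.

Let $\epsilon=1/(4H(\sqrt m+\beta R))$. Take an $\epsilon R$-net of the token ball with at most $(3/\epsilon)^D$ points, and round $P$ tokenwise to a prompt $P'$ in the net. Each logit moves by at most $1/4$, so each product $s_1s_l$ changes by a factor of at most $e$. Also,
$$|V(p_1-p_l)|^2\le2|V(p_1'-p_l')|^2+8\epsilon^2R^2\|V\|^2.$$
Hence
$$F_{P,v}(x_i)\le2e\,F_{P',v}(x_i)+2\epsilon^2H^2B^2\le6F_{P',v}(x_i)+B^2/m.$$

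The sum $\sum_iF_{P',v}(x_i)$ is a positive semidefinite quadratic form in $v$. Its maximum on the sphere is at most twice its maximum on a $1/4$-net, which can be taken to have at most $9^D$ points. Counting all prompt lengths, there are at most $n\,9^D(3/\epsilon)^{nD}$ pairs in the nets. Apply (14) to all of them with $t=CK$, so that the total failure probability is at most $\delta/2$. This gives
$$\sup_{P,v}\sum_iF_{P,v}(x_i)\le C\,(m\beta^2\Omega_2^2+B^2K),$$
and (13) completes the proof. ∎

## E Proof of Theorem 3

The first sum in (2) has expected norm at most $\varepsilon\|V\|\|\Delta\|_1$. For the second, use the keys $k_l=\sigma Ap_l$ as in Theorem 1(a). By hypothesis, $\sum_ls_js_l|V(p_j-p_l)|\le\kappa T_j/\sigma$. In view of (3), (4) and (8), it suffices to prove, for $j\ne1$ and every unit vector $w$, that
$$\mathbb E_\xi I(\mathcal C)\le C\sqrt{1+\log n}\;\varepsilon\log\frac e\varepsilon,\qquad I(\mathcal C):=\int_{\partial\mathcal C}\max(1,|\langle y,w\rangle|)\,\varphi.\tag{15}$$
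Here $\mathcal C$ is the random polyhedron of token $j$ from Appendix B.

The map $G$ expands surface measure by a factor of at most two. By (10) and (11), every translate $\mathcal C'$ of $\mathcal C$ therefore satisfies
$$I(\mathcal C')\le2\int_{\partial(G^{-1}\mathcal C')}\varphi\le8\sqrt{1+\log n}.\tag{16}$$

The polyhedron $\mathcal C$ is contained in $\mathcal H=\{y:z_1(y)\le\xi_j-\xi_1\}$. Let $\omega$ be the Gaussian measure of $\mathcal H$. Token $1$ maximizes $z_l(y)+\xi_l$ with probability $s_1(y)$, and the maximizer is almost surely unique. Hence $\mathbb E\omega\le\varepsilon$. We claim that
$$I(\mathcal C)\le C\sqrt{1+\log n}\;\omega\log(e/\omega).\tag{17}$$

If $\omega=0$, then $\mathcal C$ is empty. If $\omega\ge1/2$, the claim follows from (16). Otherwise $\mathcal H=\{y:\langle y,\nu\rangle\ge h\}$ for a unit vector $\nu$ and some $h>0$. For $y\in\mathcal H$ and $y'=y-h\nu$,
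$$\varphi(y)\le e^{-h^2/2}\varphi(y'),\qquad\max(1,|\langle y,w\rangle|)\le(1+h)\max(1,|\langle y',w\rangle|).$$
So $I(\mathcal C)\le(1+h)e^{-h^2/2}\,I(\mathcal C-h\nu)$. The Gaussian tail bounds
$$\frac{e^{-h^2/2}}{\sqrt{2\pi}\,(1+h)}\le\omega\le e^{-h^2/2}$$
give $(1+h)e^{-h^2/2}\le\sqrt{2\pi}\,(1+h)^2\omega\le C\omega\log(e/\omega)$. Together with (16), this proves (17).

The function $\omega\mapsto\omega\log(e/\omega)$ is concave and increasing on $[0,1]$. Jensen's inequality applied to (17) now gives (15). ∎
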